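# ON THE ACCURACY OF LEARNING A CLASS OF EVENTS UNDER AN ARBITRARY FAMILY OF DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

Vapnik and Chervonenkis [1] proved that relative frequencies converge to probabilities uniformly over a class of events $S$ exactly when $H^S(l)=o(l)$. Here the entropy $H^S(l)$ is the mean logarithm of the number of subsamples induced by $S$ in a sample of size $l$. The chief use of uniform convergence is in learning: it allows one to predict the label of a new point almost as well as the best event in $S$ does. When something is known about the distribution, however, learning may be possible although uniform convergence fails. This raises the question of finding an entropy which belongs to the learning problem itself and determines the accuracy with which it can be solved.

If all distributions are allowed, the attainable accuracy is of order $\sqrt{d/l}$, where $d$ is the Vapnik–Chervonenkis dimension (see [2], and [3] for the dependence on the noise level). For one known distribution, learning is possible exactly when the class is totally bounded [4]. For a general family, a uniform bound on the metric entropy is not sufficient [5], and there are obstacles to any description by a single dimension [6]. Hopkins, Kane, Lovett and Mahajan [7] showed that learning without noise always implies learning with noise. If $m(\varepsilon)$ correctly labelled examples give accuracy $\varepsilon$, their method uses roughly $m(\varepsilon)/\varepsilon^2$ noisy ones.

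We first consider labels which are entirely arbitrary and may depend on the whole sample. For every class, every family of distributions and every sample size, we show that the best attainable excess error lies between one and three times the best error under purely random noise, averaged over the noise level. It also equals, up to absolute constants, a weighted sum of entropies (Theorem 1). For independent labelled examples the same expressions hold up to a logarithmic factor; whether this factor is needed is not decided here.

We then obtain, for both kinds of labels, necessary and sufficient entropy conditions for learning, and for learning at the speed $l^{-\gamma}$ with $0<\gamma<1/2$ (Theorem 3). Finally, under a mild restriction on $m$, we show that the largest excess error compatible with a given noiseless sample size $m(\varepsilon)$ is of exact order

$$\int_0^{1/2}\min\Big\{1,\sqrt{m(\varepsilon)\ln(1/\varepsilon)/l}\Big\}\,d\varepsilon$$

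(Theorem 4). All results concern two-valued labels and expected errors. We make no claim of computational efficiency.

The use of Shannon entropy to study learning curves goes back to [8], and that of code lengths to study minimax rates to [9] and the work cited there. On a fixed sample, our two-sided estimate is a relative of the majorizing measure theorem and of the Bernoulli theorem [10]. The idea of expressing such theorems through the area under an error curve is due to Zadik [11]; see also [12], [13]. None of these results is needed in our proofs.

Let $X$ be a measurable space. A *problem* is a nonempty set $\mathcal Q$ of pairs $(P,A)$, where $P$ is a distribution on $X$ and $A$ is an event. The main case is $\mathcal Q=\mathcal P\times S$, with $\mathcal P$ a family of distributions. Given a pair $(P,A)$, let $x=(x_1,\dots,x_l)$ be an independent sample from $P$. Define $t\in\{-1,1\}^l$ by putting $t_i=1$ exactly when $x_i\in A$. For $v,y\in[-1,1]^l$ write

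$$\rho(v,y)=\frac1{2l}\sum_{i=1}^l(1-v_iy_i).$$

A *rule* is a measurable function $F(x,y)\in[-1,1]^l$ of the sample and of labels $y\in\{-1,1\}^l$, such that $F_i$ does not depend on $y_i$. If the $i$-th label is hidden, the rule guesses $+1$ with probability $(1+F_i)/2$. Thus $\rho(F(x,y),y)$ is its probability of error when a randomly chosen label is hidden. Put

$$\varphi_F(x,t)=\max_y\,[\rho(F(x,y),y)-\rho(t,y)],\qquad R(l)=\inf_F\sup_{(P,A)\in\mathcal Q}\mathbf E\,\varphi_F(x,t).$$

We call $R(l)$ the *risk for arbitrary labels*. The *risk for independent labels* is

$$R_0(l)=\inf_F\sup\mathbf E\,[\rho(F(x,y),y)-\rho(t,y)],$$

where the supremum extends over $\mathcal Q$ and over all laws of independent, identically distributed pairs $(x_i,y_i)$ with marginal $P$. Here a rule amounts to an ordinary randomized learning rule with $l-1$ examples, since the new point may be inserted at a random place. Allowing only $y=t$ gives the *noiseless risk* $R_*(l)$. Clearly,

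$$0\le R_*(l)\le R_0(l)\le R(l)\le 1/2 .$$

## 1. Estimates Valid for Every Problem

**1. Subsidiary definitions.** Logarithms are natural, and $h(p)=-p\ln p-(1-p)\ln(1-p)$. For $0\le u\le1$, let $z^u$ be obtained by multiplying the coordinates of $t$ by independent signs of mean $u$. Thus $z^1=t$, while $z^0$ is uniformly distributed. Denote the law of $z^u$ by $p_u(\cdot|t)$. The *mean error under random noise* is

$$B(l)=\inf\ \sup_{\mathcal Q}\int_0^1\mathbf E\,\rho(G_u(x,z^u),t)\,du,$$

the infimum being over jointly measurable families of rules $G_u$.

A *code* is a strictly positive distribution $q(\cdot|x)$ on $\{-1,1\}^l$ depending measurably on $x$. Let $D_u(q;x,t)$ be the Kullback–Leibler divergence of $p_u(\cdot|t)$ from $q(\cdot|x)$. The *entropy of the problem at level $u$* and its *weighted entropy* are

$$H(l,u)=\inf_q\sup_{\mathcal Q}\mathbf E\,D_u(q;x,t),\qquad 
\mathcal E(l)=\inf_{q_1,q_2,\dots}\ \sup_{\mathcal Q}\ \frac1l\sum_{j\ge1}2^j\,\mathbf E\,D_{2^{-j}}(q_j;x,t).$$

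We put $H(0,u)=0$. The uniform code gives $H(l,u)\le l\ln2$.

Note that $D_1(q;x,t)=-\ln q(t|x)$. If $q$ approaches the uniform distribution on the vectors induced by $S$, the expectation of this quantity approaches the entropy of [1], in natural units. Thus $H(l,1)$ results from that entropy when the induced subsamples are allowed unequal weights.

Example 1. Let $\mathcal P$ consist of all nonatomic distributions on the line, and $S$ of the unions of a ray $x\le a$ and a finite set. Almost surely all $2^l$ subsamples are induced, so there is no uniform convergence. Yet $H(l,1)\le\ln(l+1)$, since a fixed finite set almost surely misses the sample.

Example 2. Let $\mathcal P=\{P\}$, and suppose that every event in $S$ differs from one of $N$ given events by a set of probability at most $\varepsilon\le1/2$. Choose one of these events at random and reverse each of its labels with probability $\varepsilon$. This code gives $H(l,1)\le\ln N+lh(\varepsilon)$.

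**2. Properties of the information.** In Lemmas 1–3 the sample is fixed and omitted from the notation. Let $t$ be a random vector in $\{-1,1\}^l$ with law $\mu$. Write $I$ for mutual information and put

$$e_\mu(u)=\min_G\mathbf E\,\rho(G(z^u),t),\qquad i_\mu(u)=\frac1l I(t;z^u)=\frac1l\inf_q\mathbf E\,D_u(q;t),$$

$$B_\mu=\int_0^1e_\mu(u)\,du,\qquad \mathcal E_\mu=\sum_{j\ge1}2^j\,i_\mu(2^{-j}).$$

For $u<w$, the vector $z^u$ can be obtained from $z^w$ by further noise. Hence $e_\mu$ is nonincreasing.

A sign of mean $v$ has entropy $\ln2-\psi(v)$, where $\psi(v)=\sum_{j\ge1}v^{2j}/(2j(2j-1))$. Consequently, the information between a sign of mean $b$ and its noisy version at level $u$ is

$$\psi(u)-\psi(ub)=\sum_{j\ge1}\frac{u^{2j}(1-b^{2j})}{2j(2j-1)}. \tag{1}$$

**Lemma 1.** *Let $\kappa(u)=\frac23+\frac4{3(1-u^2)}$. For $0\le u<1$,*

$$2u\,e_\mu(u)\le i_\mu'(u)\le2u\,\kappa(u)\,e_\mu(u). \tag{2}$$

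*Moreover,*

$$\tfrac12B_\mu\le\mathcal E_\mu\le10B_\mu. \tag{3}$$

PROOF. Give each coordinate its own noise level $u_i$. Let $z_{-i}$ be the noisy vector without its $i$-th coordinate, and put $b_i=\mathbf E(t_i|z_{-i})$. Then

$$I(t;z)=I(t;z_{-i})+\mathbf E[\psi(u_i)-\psi(u_ib_i)],$$

and neither $I(t;z_{-i})$ nor the law of $b_i$ depends on $u_i$. Adding the partial derivatives at $u_1=\dots=u_l=u$, we find

$$i_\mu'(u)=\frac1l\sum_i\sum_{j\ge1}\frac{u^{2j-1}}{2j-1}\,\mathbf E(1-b_i^{2j}).$$

On the other hand, $e_\mu(u)=\frac1{2l}\sum_i\mathbf E(1-|b_i|)$. Now (2) follows from

$$1-|b|\le1-b^{2j}\le2j(1-|b|),\qquad \sum_{j\ge1}\frac{2j}{2j-1}u^{2j-2}\le2+\frac43\frac{u^2}{1-u^2}=\kappa(u).$$

Further,

$$\mathcal E_\mu=\int_0^{1/2}i_\mu'(u)\sum_{j\ge1:\ 2^{-j}\ge u}2^j\,du .$$

The inner sum lies between $1/(2u)$ and $2/u$. Since $\kappa(1/2)<5/2$ and $\int_0^{1/2}e_\mu\ge B_\mu/2$, we obtain (3). The lemma is proved.

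Inequality (2) is a discrete counterpart of the relation between information and estimation error in [14].

**3. Main lemma.** We now show that arbitrary labels cost no more than three times the mean error under random noise.

**Lemma 2.** *Let $y$ and $t$ be random vectors in $\{-1,1\}^l$ with any joint law, and let $\mu$ be the law of $t$. There is a rule $F$ such that*

$$\mathbf E\,[\rho(F(y),y)-\rho(t,y)]\le3B_\mu .$$

PROOF. 1°. Take the noise independent of $(y,t)$. Write $y_{<i}=(y_1,\dots,y_{i-1})$, and similarly for other ranges of indices. Put

$$a_i(u)=\mathbf E(y_i\,|\,y_{<i},z^u_{>i}),\qquad b_i(u)=\mathbf E(t_i\,|\,y_{<i},z^u_{>i}),$$

$$U(u)=\frac1l\sum_i\mathbf E(a_i(u)-a_i(0))^2,\quad V(u)=\frac1l\sum_i\mathbf E(1-b_i(u)^2),\quad W(u)=\frac1l\sum_i\mathbf E\,a_i(u)b_i(u).$$

The last three functions are rational and have no poles in $[0,1)$. Since $a_i(0)=\mathbf E(y_i|y_{<i})$, we may take $F_i=\operatorname{sign}a_i(0)$. Denote the left-hand side in the lemma by $\Delta$. Then

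$$2\Delta=\frac1l\sum_i\big(\mathbf E\,y_it_i-\mathbf E|a_i(0)|\big)\le\frac1l\sum_i\mathbf E\,y_it_i-W(0).$$

Also $\mathbf E\,y_i(t_i-b_i)\le\mathbf E|t_i-b_i|=\mathbf E(1-b_i^2)$ and $\mathbf E\,y_ib_i=\mathbf E\,a_ib_i$. Therefore, for every $u<1$,

$$2\Delta\le W(u)-W(0)+V(u). \tag{4}$$

2°. We use a telescoping identity of the kind introduced by Csiszár and Körner [15]. Let $z=z^u$, and let $\mathsf H$ denote Shannon entropy. Then

$$\mathsf H(z_{\ge i}|y_{<i})-\mathsf H(z_{>i}|y_{\le i})=\mathsf H(z_i|y_{<i},z_{>i})+I(y_i;z_{>i}|y_{<i}).$$

Sum over $i$ and subtract $\mathsf H(z|t)=l(\ln2-\psi(u))$. This gives

$$I(t;z)=\sum_i\Big(\mathbf E[\psi(u)-\psi(ub_i(u))]+I(y_i;z_{>i}|y_{<i})\Big).$$

By (1), the first term in parentheses is at least $\psi(u)\mathbf E(1-b_i(u)^2)$. By Pinsker's inequality, the second is at least $\frac12\mathbf E(a_i(u)-a_i(0))^2$. With $\beta(u)=\sqrt{2\psi(u)}\ge u$, it follows that

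$$\tfrac12(U+\beta^2V)\le i_\mu. \tag{5}$$

In particular, $U(u)=O(u^2)$ as $u\to0$, by (2).

3°. For $u<w$, construct $z^u$ from $z^w$ by further independent noise. Adjoining $z^u_{>i}$ to the conditions does not change $a_i(w)$ or $b_i(w)$. Hence $a_i(w)-a_i(u)$ and $b_i(w)-b_i(u)$ are martingale increments. Orthogonality and the Cauchy–Schwarz inequality give

$$W(w)-W(u)\le\sqrt{(U(w)-U(u))(V(u)-V(w))},$$

both factors being nonnegative. Letting $w\downarrow u>0$, we obtain

$$W'\le\frac{U'}{2\beta}-\frac{\beta V'}2. \tag{6}$$

4°. Define $u_*$ by $\beta(u_*)=1$. Since $\psi(0.91)=0.509\ldots$, we have $u_*<0.91$. Integrate (6) by parts over $(0,u_*)$ and substitute in (4). Using (5), we get

$$2\Delta\le\frac{U(u_*)+V(u_*)}2+\int_0^{u_*}\frac{U+\beta^2V}{2\beta^2}\,d\beta(u)
\le i_\mu(u_*)+\int_0^{u_*}\frac{i_\mu}{\beta^2}\,d\beta(u)=\int_0^{u_*}\frac{i_\mu'(u)}{\beta(u)}\,du .$$

By (2), therefore, $\Delta\le\int_0^{0.91}\kappa(u)e_\mu(u)\,du$. The function $\kappa$ increases and $e_\mu$ does not. By Chebyshev's integral inequality, $\kappa$ may be replaced by its mean value on $[0,0.91]$, which is

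$$\frac23+\frac43\cdot\frac{\operatorname{artanh}0.91}{0.91}=2.90\ldots<3 .$$

The lemma is proved.

The converse combines Cover's construction of a predictor from a Lipschitz function [16] with a discrete form of the area identity in [11].

**Lemma 3.** *Let $f$ be a function on $\{-1,1\}^l$ with $|f(y)-f(y')|\le\rho(y,y')$. There is a rule $G$ such that, for every fixed $t$,*

$$\int_0^1\mathbf E\,\rho(G(z^u),t)\,du=\tfrac12+f(t)-\mathbf E f(z^0). \tag{7}$$

*Consequently, for every rule $F$ there is a rule $G$ for which the left-hand side is at most $\varphi_F(t)$ for all $t$.*

PROOF. Put $G_i(z)=l\,[f(z)|_{z_i=-1}-f(z)|_{z_i=1}]$. This lies in $[-1,1]$ and does not depend on $z_i$. We have

$$\frac d{du}\mathbf Ef(z^u)=-\frac1{2l}\sum_it_i\,\mathbf E\,G_i(z^u)=\mathbf E\,\rho(G(z^u),t)-\tfrac12,$$

and integration yields (7).

Given $F$, take $f(y)=\min_s[\rho(s,y)+\varphi_F(s)]$, where $s$ runs over $\{-1,1\}^l$. This function has the required Lipschitz property, and $f(t)\le\varphi_F(t)$. Also $f(y)\ge\rho(F(y),y)$. The latter quantity has mean $1/2$ for uniformly distributed $y$, because $F_i$ does not depend on $y_i$. Hence $\mathbf Ef(z^0)\ge1/2$. The lemma is proved.

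**4. Two-sided estimates for the risk.** To pass from a fixed sample to a random one, we need a form of the minimax theorem.

**Lemma 4.** *Let $\Sigma$ be a finite set and $\mathcal D$ a nonempty convex set. Let $\lambda(d,s)$, $d\in\mathcal D$, $s\in\Sigma$, be finite and convex in $d$. Let $\phi(x,s)\in[0,\infty]$ be measurable in $x$. Suppose that*

$$\inf_d\mathbf E_\mu\lambda(d,s)\le\mathbf E_\mu\phi(x,s)$$

*for every $x$ and every law $\mu$ on $\Sigma$. Then for each $\delta>0$ there is a function $d(x)$, constant on the elements of a countable measurable partition, such that $\lambda(d(x),s)\le\phi(x,s)+\delta$ for all $x,s$.*

PROOF. Round $\phi$ upward to a multiple $\phi'$ of $\delta/2$. Only countably many functions $\phi'(x,\cdot)$ occur, so it suffices to treat each of them separately. Discard the points $s$ at which $\phi'$ is infinite; if none remain, any $d$ will do.

The vectors which majorize $\lambda(d,\cdot)$ for some $d$ form a convex set, unbounded in every positive coordinate direction. If this set did not contain $\phi'+\delta/2$, a separating functional would have nonnegative coefficients. After normalization it would be a law $\mu$ contradicting the hypothesis. The lemma is proved.

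**Theorem 1.** *For every problem and every $l\ge1$, the risk for arbitrary labels satisfies*

$$B(l)\le R(l)\le3B(l),\qquad \tfrac1{10}\,\mathcal E(l)\le R(l)\le6\,\mathcal E(l).$$

PROOF. 1°. Suppose that a nonnegative measurable function $\phi(x,t)$ satisfies

$$B_\mu\le\mathbf E_\mu\phi(x,t)\quad\text{for every }x\text{ and every law }\mu\text{ on }\{-1,1\}^l. \tag{8}$$

Apply Lemma 4 with $s=(y,t)$, with the rules on a fixed sample as $\mathcal D$, and with $\lambda=\rho(F(y),y)-\rho(t,y)$. By Lemma 2, its hypothesis holds for $3\phi$. We obtain a rule with $\varphi_F\le3\phi+\delta$ everywhere. Thus (8) implies

$$R(l)\le3\sup_{\mathcal Q}\mathbf E\,\phi(x,t). \tag{9}$$

For any rules $G_u$, condition (8) holds for $\phi=\int_0^1\mathbf E[\rho(G_u(x,z^u),t)\,|\,x,t]\,du$. For any codes $q_j$, it holds by (3) for $\phi=\frac2l\sum_j2^jD_{2^{-j}}(q_j;x,t)$. Both upper bounds follow.

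2°. Let $F$ be any rule. The construction in Lemma 3 is measurable in $x$, and so $B(l)\le R(l)$. It also shows that $B_\mu\le\mathbf E_\mu\varphi_F(x,t)$ for all $x,\mu$.

Now let $\mathcal D$ consist of the sequences $(q_j)$ in which $q_j$ is a mixture of the laws $p_{2^{-j}}(\cdot|s)$, and put $\lambda=\frac1l\sum_j2^jD_{2^{-j}}(q_j;t)$. This is convex in $(q_j)$. It is finite, since the $j$-th divergence is $O(l4^{-j})$. By (3),

$$\inf_{\mathcal D}\mathbf E_\mu\lambda=\mathcal E_\mu\le10B_\mu\le10\,\mathbf E_\mu\varphi_F(x,t).$$

Lemma 4 furnishes codes with $\lambda\le10\varphi_F+\delta$. Hence $\mathcal E(l)\le10R(l)$. The theorem is proved.

**Corollary 1.** *For every problem,*

$$R_0(l)\le R(l)\le3R_0(l)\Big(1+\ln\frac1{2R_0(l)}\Big),$$

*the right-hand side being understood as zero when $R_0(l)=0$.*

Indeed, let a rule have excess error at most $r\le1/2$ for independent labels. For $y=z^u$ its excess error equals $u\,\mathbf E\rho(F(x,z^u),t)$. Use this rule when $u\ge2r$, and guess at random otherwise. Then $B(l)\le\int_0^1\min(1/2,r/u)\,du=r(1+\ln\frac1{2r})$.

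The same lemmas measure uniform convergence in its symmetrized form.

**Corollary 2.** *Fix a sample, and let $T$ be the set of vectors $t$ induced in it by a nonempty class $S$. If $\sigma_i$ are independent fair signs, then*

$$\sup_\mu B_\mu\le\mathbf E\max_{A\in S}\frac1l\sum_i\sigma_i\mathbf 1_A(x_i)\le3\sup_\mu B_\mu,$$

*where $\mu$ runs over the laws on $T$.*

The middle term equals $\frac12-\mathbf Ef(\sigma)$, where $f(y)=\min_{t\in T}\rho(t,y)$. The left inequality follows from (7). The right one is Lemma 2 with $y=\sigma$ and with $t$ a nearest point of $T$.

Thus uniform convergence must withstand the worst law on $S$ chosen after the sample is seen. In learning, the event is fixed beforehand. This is the source of the difference in Example 1.

## 2. Necessary and Sufficient Conditions

**5. Some further properties of the entropy.** The entropy at one noise level, if known for all sample sizes, already bounds the risk.

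**Theorem 2.** *Let $w=1$ or $w=1/2$, and let $K_j$ be binomial with parameters $l$ and $4^{-j}/w^2$. Then for every problem*

$$R(l)\le\frac6l\sum_{j\ge1}2^j\,\mathbf E\,H(K_j,w). \tag{10}$$

PROOF. Let $u\le w$. Form a random set $J$ by including each index independently with probability $u^2/w^2$. We claim that, for every law of $t$,

$$I(t;z^u)\le\mathbf E_J\,I(t_J;z^w_J). \tag{11}$$

Replace the observations $z_i^u$, one at a time, by observations which show $z_i^w$ if $i\in J$ and a blank otherwise. Let $b$ be the conditional mean of $t_i$ given the other current observations. By the chain rule, the replacement changes the total information by the expectation of

$$\frac{u^2}{w^2}[\psi(w)-\psi(wb)]-[\psi(u)-\psi(ub)].$$

This is nonnegative by (1), which proves (11).

For $1\le k\le l$ choose a code $q^{(k)}$ attaining $H(k,w)$ within $\delta$. Let $J_j$ be the random set corresponding to $u=2^{-j}$. By (3) and (11), condition (8) holds for

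$$\phi(x,t)=\frac2l\sum_{j\ge1}2^j\,\mathbf E_{J_j}D_w\big(q^{(|J_j|)};x_{J_j},t_{J_j}\big),$$

where the empty set contributes zero. Since $\sum_j2^j\mathbf P(K_j\ge1)<\infty$, we may apply (9) and let $\delta\to0$. The theorem is proved.

In the opposite direction, rules yield codes.

**Lemma 5.** *For every problem,*

$$H(l,1/2)\le\ln3\sum_{k=1}^lR_0(k). \tag{12}$$

*Suppose further that for each $k\ge0$ some rule, given $k$ correctly labelled examples, errs on a new point with probability at most $\varepsilon_k\in(0,1/2]$, for all pairs in $\mathcal Q$. Then*

$$H(l,1)\le\sum_{i=0}^{l-1}h(\varepsilon_i), \tag{13}$$

*and for all $k\ge0$ and $u\le1/2$ there is a code with*

$$\sup_{\mathcal Q}\mathbf E\,D_u(q;x,t)\le\sum_{i=0}^{k-1}h(\varepsilon_i)+2.2\,lu^2\varepsilon_k. \tag{14}$$

PROOF. Let $g\in[-1,1]$. By convexity, the divergence of a sign of mean $ut_i$ from a sign of mean $ug$ is at most

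$$\frac{1-gt_i}2\cdot u\ln\frac{1+u}{1-u}. \tag{15}$$

For (12), generate the signs successively. Give the $k$-th the conditional mean $g/2$, where $g$ is the prediction at $x_k$, from the preceding examples, of a rule attaining $R_0(k)$ within $\delta$. When the labels are $z^{1/2}$, we have $\mathbf E(1-gt_k)/2\le2(R_0(k)+\delta)$, as in Corollary 1. The chain rule and (15) give (12).

For (13), give the $(i+1)$-st sign the conditional mean $(1-2\varepsilon_i)g$, where $g$ is now the prediction of the noiseless rule. If its error probability is $p\le\varepsilon_i$, convexity bounds the mean code length of this sign by

$$-p\ln\varepsilon_i-(1-p)\ln(1-\varepsilon_i)\le h(\varepsilon_i).$$

For (14), let $k'=\min(k,l)$ and generate $s_1,\dots,s_{k'}$ by the last code. Given these, take the $z_i$ independent. For $i\le k'$ their means are $us_i$. For $i>k'$ their means are $ug_i$, where $g_i$ is the prediction at $x_i$ from the examples $(x_1,s_1),\dots,(x_{k'},s_{k'})$. Let $q$ be the resulting law of $z$. Bound $q$ from below by the single term with $s=(t_1,\dots,t_{k'})$. Then (14) follows from (15), since $u\ln\frac{1+u}{1-u}\le2.2u^2$ for $u\le1/2$. The lemma is proved.

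**6. Conditions for learning and for its speed**

**Theorem 3.** *For every problem, each of the relations $R_*(l)\to0$, $R_0(l)\to0$, $R(l)\to0$ holds if and only if*

$$\lim_{l\to\infty}\frac{H(l,1)}l=0. \tag{16}$$

*For $0<\gamma<1/2$, each of the relations $R_0(l)=O(l^{-\gamma})$, $R(l)=O(l^{-\gamma})$ holds if and only if*

$$H(l,1/2)=O(l^{1-\gamma}). \tag{17}$$

The equivalence of $R_*\to0$ and $R_0\to0$ is due to [7].

Proof of sufficiency. Take $w=1$ in (10). We have $\mathbf EH(K_j,1)/l\le4^{-j}\ln2$, and under (16) this ratio tends to zero for each $j$. By dominated convergence, $R(l)\to0$.

Under (17), take $w=1/2$. By Jensen's inequality, $\mathbf EH(K_j,1/2)\le C(4^{1-j}l)^{1-\gamma}$. The series $\sum_j2^j4^{-j(1-\gamma)}$ converges, so $R(l)=O(l^{-\gamma})$. It remains to recall that $R_*\le R_0\le R$.

Proof of necessity. If $R_*(l)\to0$, we may take $\varepsilon_k\to0$ in (13), which gives (16). If $R_0(l)=O(l^{-\gamma})$, then (12) gives (17). The theorem is proved.

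**7. Estimation of the sample size in the presence of noise.** Let

$$\tfrac12=\varepsilon_0\ge\varepsilon_1\ge\cdots,\qquad\varepsilon_k\to0,\qquad\varepsilon_k\ge\frac1{k+2}. \tag{18}$$

Call a problem *admissible* if, for each $k$, some rule given $k$ correctly labelled examples errs with probability at most $\varepsilon_k$ for all its pairs. Put

$$m(\varepsilon)=\min\{k:\varepsilon_k\le\varepsilon\},\qquad M(\varepsilon)=m(\varepsilon)\ln\frac1\varepsilon,\qquad \Gamma(l)=\int_0^{1/2}\min\Big\{1,\sqrt{M(\varepsilon)/l}\Big\}\,d\varepsilon .$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every sequence satisfying (18) and every $l\ge1$,*

$$c\,\Gamma(l)\le\sup R_0(l)\le\sup R(l)\le C\,\Gamma(l),$$

*the suprema being over admissible problems. For the lower bound it suffices to consider finite spaces with one known distribution.*

PROOF. 1°. We begin with the upper bound. Fix $0<u\le1/2$. The function $M$ is nonincreasing and right-continuous, vanishes at $1/2$, and tends to infinity at $0$. Hence there is a least $\delta>0$ with $M(\delta)\le lu^2$.

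Take $k=m(\delta)$ in (14). Since $h(\delta)\le2\delta\ln(1/\delta)$ and $h'(\varepsilon)\le\ln(1/\varepsilon)$,

$$\sum_{i<k}h(\varepsilon_i)=m(\delta)h(\delta)+\int_\delta^{1/2}m(\varepsilon)h'(\varepsilon)\,d\varepsilon\le2\delta lu^2+\int_\delta^{1/2}M(\varepsilon)\,d\varepsilon .$$

The right-hand side of (14) is therefore at most $4.2\int_0^{1/2}\min\{lu^2,M(\varepsilon)\}\,d\varepsilon$. For $a\ge0$ we have $\sum_{j\ge1}2^j\min(4^{-j},a)\le\min(1,4\sqrt a)$. Thus $\mathcal E(l)\le17\,\Gamma(l)$, and Theorem 1 applies.

2°. For the lower bound, put $m_j=m(2^{-j})$ for $j\ge2$. Then

$$\Gamma(l)\le\sum_{j\ge2}2^{-j}\min\Big\{1,\sqrt{jm_j/l}\Big\}. \tag{19}$$

The terms with $m_j<512\cdot2^j$ total at most $C_1/\sqrt l$, where $C_1$ is absolute. Let $\mathcal J$ be any finite set of the other indices. For $j\in\mathcal J$ put

$$s_j=2^{-j/2},\qquad r_j=s_j/8,\qquad \pi_j=r_js_j=2^{-j}/8,\qquad N_j=\big\lceil s_j^{-m_j\pi_j/4}\big\rceil .$$

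Then $s_j\le1/2$, $m_j\pi_j\ge64$ and $\sum r_j<1$.

Let $X$ be the disjoint union of the cubes $X_j=\{0,1\}^{N_j}$ and one further point $o$. Give $X_j$ probability $r_j$, and put the remaining mass at $o$. Within $X_j$, let the coordinates $x(1),\dots,x(N_j)$ be independent, each equal to $1$ with probability $s_j$. The class $S$ consists of the events

$$A=\bigcup_{j\in\mathcal J}\{x\in X_j:\ x(a_j)=1\},\qquad 1\le a_j\le N_j .$$

3°. This problem is admissible. Given $k$ correctly labelled examples, predict $-1$ at $o$ and on each cube with $m_j>k$. For these cubes $2^{-j}<\varepsilon_k$, so the resulting error is at most $\varepsilon_k/4$.

On a cube with $m_j\le k$, predict by any coordinate which equals $1$ at all positive examples in that cube. The number of such examples is binomial with parameters $k,\pi_j$. By Chernoff's inequality it is less than $k\pi_j/2$ with probability at most $e^{-k\pi_j/8}$. Hence a wrong coordinate is chosen with probability at most

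$$e^{-k\pi_j/8}+(N_j-1)s_j^{k\pi_j/2}\le2e^{-k\pi_j/8}.$$

A wrong choice costs at most $2\pi_j$. The numbers $k\pi_j$ concerned are at least $64$ and differ by factors of at least $2$. If there are such cubes, they contribute at most

$$\frac4k\sum_{i\ge0}64\cdot2^ie^{-8\cdot2^i}<\frac1{10k}\le\frac3{10}\,\varepsilon_k .$$

The total error is thus less than $\varepsilon_k$.

4°. Now choose the $a_j$ independently and uniformly. Label $o$ by $-1$. On $X_j$, take independent labels with conditional mean $\theta_jf_j(x(a_j))$, where

$$f_j(v)=\frac{v-s_j}{1-s_j},\qquad \theta_j^2=\min\Big\{1,\frac{m_j\ln(1/s_j)}{16\,l}\Big\},\quad\theta_j>0 .$$

Fix $j$ and drop it from the notation. The variables $f(x(a))$ are independent, with mean zero, absolute mean $2s$ and variance at most $2s$.

Let $g$ be the prediction of any rule at a new point $x\in X_j$, and let $\nu_a$ be the posterior probability of the index $a$ after $l-1$ examples. The contribution of $X_j$ to the mean excess error is

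$$\frac{r\theta}2\Big(2s-\mathbf E\,g\sum_a\nu_af(x(a))\Big)\ge\frac{r\theta}2\Big(2s-\sqrt{2s\,\mathbf E\max_a\nu_a}\Big), \tag{20}$$

by the Cauchy–Schwarz inequality and the bound $\sum_a\nu_a^2\le\max_a\nu_a$.

Let $\mathbf E_0$ refer to examples whose labels in $X_j$ are fair signs. The likelihood ratio of the index $a$ is $L_a=\prod_{x_i\in X_j}(1+\theta y_if(x_i(a)))$, and $\mathbf E_0L_a^2\le e^{2l\pi\theta^2}$. Therefore

$$\mathbf E\max_a\nu_a=\frac1N\mathbf E_0\max_aL_a\le\frac1N\Big(\sum_a\mathbf E_0L_a^2\Big)^{1/2}\le N^{-1/2}e^{l\pi\theta^2}\le s^{m\pi/16}\le\frac s2 .$$

Thus (20) is at least $\pi\theta/2$, which is at least an absolute constant $c_1>0$ times the $j$-th term of (19). The point $o$ contributes a nonnegative amount. Summing over $j$ and enlarging $\mathcal J$, we obtain

$$\sup R_0(l)\ge c_1\big(\Gamma(l)-C_1/\sqrt l\,\big). \tag{21}$$

5°. Finally, let $X$ consist of one point and let $S=\{\varnothing,X\}$. This problem is admissible too. Take labels of mean $\pm\theta$, with $\theta=1/(4\sqrt l)$. By Pinsker's inequality, the two laws of the examples are at total variation distance less than $1/3$. Hence $R_0(l)\ge\theta/3=1/(12\sqrt l)$. Together with (21), this gives $\Gamma(l)\le(c_1^{-1}+12C_1)\sup R_0(l)$. The theorem is proved.

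Example 3. Let $m(\varepsilon)$ be of order $\varepsilon^{-b}$ as $\varepsilon\to0$, where $b\ge1$. By Theorem 4, the sample size which guarantees excess error $\varepsilon$ in every admissible problem is of exact order

$$\varepsilon^{-2}\quad(b<2),\qquad \varepsilon^{-2}\ln^3\frac1\varepsilon\quad(b=2),\qquad \varepsilon^{-b}\ln\frac1\varepsilon\quad(b>2),$$

for independent and for arbitrary labels alike. The general estimate in [7] is roughly $\varepsilon^{-b-2}$.
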